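\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1} }
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\square$\par}

\begin{document}

\begin{center}
{\LARGE Random exponents give geometric residual decay for total asymptotically strict pseudo contractions in Hilbert spaces\bigskip}

Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: We study the modified Mann iteration for a total asymptotically $k$-strict pseudo contraction with a fixed point in a Hilbert space, or for a finite commuting family with a common fixed point. The mappings are Lipschitzian and their gauge function grows at most quadratically. Each step evaluates one power of one mapping. We show that, with suitable random exponents, $O(\log(1/\varepsilon))$ steps make the expected residual smaller than $\varepsilon$. No compactness, regularity or summability condition is needed, and the ratio of decay depends only on $k$, the step size and the number of mappings. The exponents are large and depend on $\varepsilon$. For $0<k<1$ and in infinite dimensions, no algorithm that evaluates powers, randomized or not, has a better order of complexity. The proof rests on a linear error bound in terms of finite pieces of orbits. We also obtain a shrinking projection method with this residual decay.

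\section{Introduction and Preliminaries}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $k\in[0,1)$ is fixed. For $S:C\to C$ we denote the set of fixed points by $F(S)$ and call $\|x-Sx\|$ the residual at $x$. Consider, for all $x,y\in C$, the inequality
\begin{equation}\label{1.1}
\|S^mx-S^my\|^2\le\|x-y\|^2+k\|(I-S^m)x-(I-S^m)y\|^2+\lambda_m\xi(\|x-y\|)+\mu_m ,
\end{equation}
where $\{\lambda_m\}$ and $\{\mu_m\}$ are nonnegative null sequences, and the gauge $\xi$ is continuous and strictly increasing with $\xi(0)=0$. The mapping $S$ is:

(i) a $k$-strict pseudo contraction \cite{BP}, if \eqref{1.1} holds for $m=1$ without the last two terms;

(ii) an asymptotically $k$-strict pseudo contraction \cite{Liu}, if \eqref{1.1} holds for all $m$ with $\xi(t)=t^2$ and $\mu_m=0$;

(iii) a total asymptotically $k$-strict pseudo contraction \cite{Yang}, if \eqref{1.1} holds for all $m$.

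\noindent For $k=0$, class (ii) consists of the asymptotically nonexpansive mappings.

\hd{Remark 1.1.} We always assume that $\xi(t)\le M^*t^2$ for $t\ge M$, with constants $M,M^*>0$. This is weaker than condition (C4) of \cite{GUKM}. Then $\xi(t)\le\xi(M)+M^*t^2$ for all $t$. After renaming the two null sequences, we may and do write \eqref{1.1} as
\begin{equation}\label{1.2}
\|S^mx-S^my\|^2\le(1+\lambda_m)\|x-y\|^2+k\|(I-S^m)x-(I-S^m)y\|^2+\mu_m .
\end{equation}
For a finite family we use the same $k,\lambda_m,\mu_m$ for all members.
\medskip

In 1991, Schu \cite{Schu} introduced the modified Mann iteration $x_{j+1}=\alpha_jx_j+(1-\alpha_j)S^jx_j$. In 2008, Kim and Xu \cite{KX} proved its weak convergence for class (ii) with summable $\lambda_m$, and Takahashi, Takeuchi and Kubota \cite{TTK} introduced the shrinking projection method. In 2018, Ghaffar, Ullah, Khan and Mumtaz \cite{GUKM} combined the two schemes to treat finite families of class (iii) together with split equilibrium problems. Their paper is our starting point.

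These works give no rate of convergence. Effective bounds for Schu's iteration of asymptotically nonexpansive mappings are given in \cite{KL}. For a nonexpansive mapping, the best residual that a deterministic method can guarantee after $n$ single applications has order $1/n$ \cite{SS,Lieder,PR}. Geometric rates are known under regularity assumptions such as $\dist(x,F(S))\le c\|x-Sx\|$ \cite{BNP}, which can fail even on the real line.

Each step of Schu's scheme, however, calls a whole power of $S$. It is therefore natural to ask how many steps are needed when the exponents are well chosen. We keep the recursion and change only the exponents. Given $S_1,\dots,S_N:C\to C$, a point $x_0\in C$, a step size $\alpha\in(k,1)$ and positive integers $n,\ell,W$, let
\begin{equation}\label{1.3}
x_{j+1}=\alpha x_j+(1-\alpha)S_{i_j}^{m_j}x_j,\qquad 0\le j<n .
\end{equation}
Here all $i_j,m_j$ are independent, $i_j$ is uniform on $\{1,\dots,N\}$, and $m_j$ is a uniform integer in $[\ell W^{n-j},2\ell W^{n-j})$.

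Our main result, Theorem 3.1, concerns commuting Lipschitzian mappings of class (iii) whose set $F$ of common fixed points is nonempty. For a suitable $W$ and all sufficiently large $\ell$ it gives
\[
\E\max_i\|x_n-S_ix_n\|\le \mathrm{const}\cdot\Big(q^n\dist(x_0,F)+\sup_{m\ge\ell}\sqrt{\mu_m}\Big),
\]
where $q<1$ and $W$ depend only on $k,\alpha,N$. The last term vanishes for class (ii), however slowly $\lambda_m$ tends to zero. For class (iii) it is made negligible by increasing $\ell$, which costs no further step. Theorem 3.2 shows that, for $0<k<1$, no method has a residual that decays faster than geometrically in the number of powers. We know of no published geometric rate for these classes without a regularity assumption.

The rate is measured in powers. If a power has to be computed by repeated application, the bounds of \cite{PR} are not improved. The constants come from a compactness argument and we do not estimate them. Commutativity cannot be dropped from Theorem 3.1 (Remark 3.5).

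The central step of the proof is to move a point by a bounded multiple of the radius of its orbit so that this radius is halved. Such radius reductions go back to Goebel and Kirk and to Lifshitz, whose theorem covers uniform Lipschitz constants below $\sqrt2$. For large constants, uniformly Lipschitzian mappings of the ball need not have fixed points at all; see \cite{GK} for these facts. In our class the powers can have Lipschitz constant $(1+k)/(1-k)$, so a different argument is required. We first construct points that are almost fixed by three prescribed powers, with good control of the distance travelled. We then pass from three powers to all powers in a long interval by pairwise independent sampling modulo a prime, a device from derandomization \cite{CG}. We also use invariant means \cite{Day}, ultraproducts \cite{Hei}, and a convex gap function of the Minty--Fitzpatrick kind \cite{Fitz}.

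\section{Preliminaries}

This section proves the error bound, Lemma 2.10. Put
\[
\kappa=\frac{1-k}{2},\qquad \Theta=\frac2\kappa\ge4 .
\]
With $A=I-S^m$, inequality \eqref{1.2} is equivalent to
\begin{equation}\label{2.1}
\kappa\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle+\tfrac12\big(\lambda_m\|x-y\|^2+\mu_m\big).
\end{equation}
We say that $S$ is \emph{of type} $(\ell,\lambda,\mu)$ if \eqref{2.1} holds for all $m\ge\ell$ with the constants $\lambda,\mu$ in place of $\lambda_m,\mu_m$. For integers $L\ge\ell$ we put
\[
r_L(x)=\max_{\ell\le m\le L}\|x-S^mx\| .
\]
For a family $S_1,\dots,S_N$, the maximum is also taken over the family. All our hypotheses are preserved when distances are multiplied by $s>0$, provided that $\mu$ is multiplied by $s^2$. We refer to this as rescaling.

\hd{Lemma 2.1.} \emph{Let $S$ be of type $(\ell,\lambda,\mu)$ with $\lambda\le1$, let $m\ge\ell$, and let $A=I-S^m$.}

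(i) \emph{Both $\|Ax-Ay\|$ and $\|S^mx-S^my\|$ are at most $\Theta(\|x-y\|+\sqrt\mu)$.}

(ii) \emph{If $\alpha\in(k,1)$, $T=\alpha I+(1-\alpha)S^m$ and $\gamma=(1-\alpha)(\alpha-k)$, then}
\[
\|Tx-Ty\|^2\le(1+\lambda)\|x-y\|^2-\gamma\|Ax-Ay\|^2+\mu .
\]

(iii) \emph{If $L\ge\ell$, $P\ge2L$ and $\sigma^2=\frac1P\sum_{j=P}^{2P-1}\|x-S^jx\|^2$, then $r_L(x)\le4\Theta\sigma+\Theta\sqrt\mu$.}

\pf Solving the quadratic inequality that follows from \eqref{2.1} gives $\|Ax-Ay\|\le\frac{3}{1-k}(\|x-y\|+\sqrt\mu)$, and (i) follows. For (ii), expand $\|x-y-(1-\alpha)(Ax-Ay)\|^2$ and use \eqref{2.1}. For (iii), let $\ell\le h\le L$. By (i),
\[
\|x-S^hx\|\le\|x-S^{j+h}x\|+\Theta(\|x-S^jx\|+\sqrt\mu).
\]
Now average over the integers $j\in[P,2P-h)$, of which there are at least $P/2$.\done
\medskip

Lemmas 2.3--2.8 concern the following exact situation. Their constants never depend on $H$, $C$ or $G$.

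\hd{Condition 2.2.} $G$ is a commutative semigroup of $k$-strict pseudo contractions of $C$ into itself, $I\in G$, and $r(x):=\sup_{a\in G}\|x-ax\|$ is finite for some $x\in C$.
\medskip

For $g\in G$, the mappings $g$ and $I-g$ are $\Theta$-Lipschitzian and $I-\kappa(I-g)$ is nonexpansive, by the computations of Lemma 2.1. In particular $r$ is finite everywhere. Since $G$ is commutative, it has an invariant mean $\M$ \cite{Day}. This is a positive normalized linear functional on the bounded functions on $G$ such that $\M_a\varphi(ga)=\M_a\varphi(a)$ for every $g\in G$. Define $\bar y$ by $\langle\bar y,v\rangle=\M_a\langle ay,v\rangle$ for $v\in H$. Then $\bar y$ lies in the closed convex hull of $Gy$, and
\[
\|y-\bar y\|\le\rho(y):=\big(\M_a\|y-ay\|^2\big)^{1/2}\le r(y),\qquad \|\bar y-\bar z\|\le\Theta\|y-z\| .
\]
For $g\in G$ and $w\in C$ let
\[
Q_g(w)=\sup_{z\in C}\big\{\kappa\|z-gz\|^2-\langle z-gz,z-w\rangle\big\}.
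\]
As a supremum of affine functions, $Q_g$ is convex.

\hd{Lemma 2.3.} \emph{For all $y\in C$ and $g\in G$,}
\[
r(y)\le2\Theta\rho(y),\qquad \kappa\|y-gy\|^2\le Q_g(y),\qquad Q_g(\bar y)\le\Theta^2\|y-gy\|^2 .
\]

\pf For the first inequality, apply $\M_a$ to $\|y-gy\|\le\|y-gay\|+\Theta\|y-ay\|$. For the second, take $z=y$. For the third, let $A=I-g$ and $z\in C$. By \eqref{2.1},
\[
\kappa\|Az-A(ay)\|^2\le\langle Az,z-ay\rangle+\tfrac12\big(\|ay-z\|^2-\|gay-z\|^2+\|A(ay)\|^2\big).
\]
Apply $\M_a$. By invariance $A(ay)$ has mean zero, so the left side has mean at least $\kappa\|Az\|^2$. The first two terms in the parentheses have equal means. Finally, $\|A(ay)\|=\|ay-agy\|\le\Theta\|y-gy\|$.\done
\medskip

We must record how many convex combinations a construction uses. Let $[x]_0=\{x\}$, and let $[x]_{d+1}$ be the closed convex hull of $\{ay:a\in G,\ y\in[x]_d\}$. These sets increase with $d$. If $y\in[x]_d$, then $[y]_{d'}\subset[x]_{d+d'}$.

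\hd{Lemma 2.4.} \emph{For each $d$ there is $K_d=K_d(k)$ such that, if $r(x)\le1$ and $y\in[x]_d$, then}
\[
\|y-x\|\le K_d,\qquad \|y-fy\|\le K_d\|x-fx\|^{2^{-d}}\quad(f\in G).
\]

\pf Take $K_0=1$ and assume the assertion for $d$. Let $A=I-f$. Each point $ay$ with $a\in G$ and $y\in[x]_d$ lies within $R=\Theta K_d+1$ of $x$, and $\|A(ay)\|\le\delta:=\Theta K_d\|Ax\|^{2^{-d}}$. If $z=\sum t_iy_i$ is a convex combination of such points, then
\[
\kappa\sum t_i\|Az-Ay_i\|^2\le\sum t_i\langle Az-Ay_i,z-y_i\rangle=-\sum t_i\langle Ay_i,z-y_i\rangle\le2R\delta .
\]
Hence $\|Az\|\le\delta+\sqrt{2R\delta/\kappa}$, and this bound passes to the closure. Since $\|Ax\|\le1$, the assertion holds for $d+1$.\done

\hd{Lemma 2.5.} \emph{For $s\ge1$ there is $d=d(k,s)$ with the following property. If $Q_g(w)\le\varepsilon$, then some $z\in[w]_d$ satisfies $\|z-gz\|^2\le4\varepsilon/s$ and $\|z-w\|^2\le4s\varepsilon$.}

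\pf Let $A=I-g$. The mapping $z\mapsto(\kappa w+s(z-\kappa Az))/(\kappa+s)$ is a contraction of $C$ with constant $s/(\kappa+s)$. Its fixed point $z^*$ satisfies $w-z^*=sAz^*$. Testing $Q_g(w)$ with $z^*$ gives $s\|Az^*\|^2\le\varepsilon$, and so $\|w-z^*\|^2\le s\varepsilon$. Choose $d$ with $(s/(\kappa+s))^d\le1/(\Theta s)$. The $d$-th iterate of $w$ under the contraction lies in $[w]_d$ and is within $\Theta^{-1}\sqrt{\varepsilon/s}$ of $z^*$. It has the required properties.\done
\medskip

In the next lemma it is essential that the bound on $r(y)$ does not depend on the accuracy.

\hd{Lemma 2.6.} \emph{There is $c_1=c_1(k)\ge1$, and for each $u\ge2$ there is $d=d(k,u)$, with the following property. If $r(x)\le1$ and $g\in G$, then some $y\in[x]_d$ satisfies}
\[
Q_g(y)\le e^{-u},\qquad r(y)\le c_1,\qquad \|y-x\|\le c_1\log u .
\]

\pf Let $o=\bar x$ and $Vw=(1-\kappa)w+\kappa\bar w$. By Lemma 2.3, $Q_a(o)\le\Theta^2$ for all $a\in G$. Testing with $w$ and applying $\M_a$ gives $\langle w-\bar w,w-o\rangle\ge\kappa\rho(w)^2-\Theta^2$. Since $\|w-\bar w\|\le\rho(w)$ and $\kappa\rho(w)\ge\Theta^{-2}r(w)$, we get
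\begin{equation}\label{2.2}
\|Vw-o\|^2\le\|w-o\|^2-\Theta^{-4}r(w)^2+\Theta^2 .
\end{equation}
Convexity of $Q_g$ and Lemma 2.3 give
\begin{equation}\label{2.3}
Q_g(Vw)\le\Theta^3Q_g(w).
\end{equation}
Suppose that $\|w-o\|\le D$ and that $n\ge1$ is an integer. Then some $y=V^iw$ with $0\le i<n$ satisfies
\begin{equation}\label{2.4}
r(y)\le\Theta^3+\Theta^2D/\sqrt n,\qquad \|y-o\|\le D .
\end{equation}
Indeed, as long as the first inequality fails, \eqref{2.2} lowers the squared distance to $o$ by more than $D^2/n$. This cannot happen $n$ times, and we take the first iterate at which the inequality holds.

Choose $u_0=u_0(k)\ge4$ so that $\Theta^{3\lceil\sqrt v\rceil}\le e^{v/10}$ and $4\Theta^2e^{-7v/5}\le e^{-4v/3}$ for all $v\ge u_0$. Put $u_j=(4/3)^ju_0$. We construct points $w_j$ and numbers $D_j=D_j(k)$ with
\[
Q_g(w_j)\le e^{-u_j},\qquad\|w_j-o\|\le D_j .
\]
To start, apply Lemma 2.5 to $o$ with $\varepsilon=\Theta^2$ and $s=4\Theta^4e^{u_0}$, and let $w_0=\bar z$. Then $Q_g(w_0)\le e^{-u_0}$, and $\|w_0-o\|\le\Theta\|z-x\|$ is bounded in terms of $k$.

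Given $w_j$, use \eqref{2.3} and \eqref{2.4} with $n=\lceil\sqrt{u_j}\rceil$. We obtain $y_j$ with
\begin{equation}\label{2.5}
Q_g(y_j)\le e^{-9u_j/10},\qquad r(y_j)\le\Theta^3+\Theta^2D_ju_j^{-1/4},\qquad\|y_j-o\|\le D_j .
\end{equation}
Lemma 2.5 with $s=e^{u_j/2}$ gives $z$ with $\|z-gz\|^2\le4e^{-7u_j/5}$ and $\|z-y_j\|\le1$. Let $w_{j+1}=\bar z$. Then $Q_g(w_{j+1})\le e^{-u_{j+1}}$ by Lemma 2.3, and
\[
\|w_{j+1}-o\|\le\Theta+r(y_j)+D_j\le(1+\Theta^2u_j^{-1/4})D_j+2\Theta^3=:D_{j+1}.
\]
Since $\sum u_j^{-1/4}<\infty$, we have $D_j\le c(k)(j+1)$. By \eqref{2.5}, $r(y_j)$ is therefore bounded in terms of $k$. Take $y=y_j$ for the least $j$ with $9u_j/10\ge u$, and note that $j+1=O(\log u)$. The number of operations performed, and the values of $s$, are bounded in terms of $k$ and $u$. This gives $d$.\done

\hd{Lemma 2.7.} \emph{Let $\eta\in(0,1)$. There is $c_2=c_2(k,\eta)$, and for each integer $t\ge2$ there is $d=d(k,\eta,t)$, with the following property. If $r(x)\le1$ and $g,h\in G$, then some $z\in[x]_d$ satisfies}
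\[
\|z-gz\|\le\eta/t,\qquad\|z-hz\|\le\eta,\qquad\|z-x\|\le c_2\log t .
\]

\pf Take $y$ from Lemma 2.6, with $u$ to be chosen. Since $r(y)\le c_1$, we have $Q_h(\bar y)\le\Theta^2c_1^2$. Apply Lemma 2.5 to $h$ and $\bar y$ with $s=4\Theta^2c_1^2/\eta^2$. It gives $z\in[y]_{d'}$ with $\|z-hz\|\le\eta$, where $d'$ depends only on $k$ and $\eta$. By Lemma 2.4, rescaled by $c_1$,
\[
\|z-y\|\le c_1K_{d'},\qquad\|z-gz\|\le c_1K_{d'}(e^{-u}/\kappa)^{2^{-d'-1}} .
\]
It suffices to take $u=c\log t$ with $c=c(k,\eta)$ large.\done

\hd{Lemma 2.8.} \emph{Let $\eta\in(0,1)$. There are an integer $t\ge2$ and positive numbers $D,D'$, depending only on $k$ and $\eta$, such that $D+1\le\eta\sqrt t$ and the following holds. Let $r(x)\le1$ and $f\in G$. Then there is $y\in C$ with $\|y-x\|\le D'$ such that, for all $g,h\in G$, some $p\in C$ satisfies $\|p-y\|\le D$ and}
\[
Q_a(p)\le\eta^2\quad\text{\emph{whenever }}a\in G,\ \ f^ja=g^ih,\ \ 0\le i<t,\ \ 0\le j\le2t .
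\]

\pf Put $\eta'=\eta/(4\Theta^2c_1)$, $c_2=c_2(k,\eta')$ and $D=c_1(1+\Theta c_2\log t)$. Fix $t$ so large that $D+1\le\eta\sqrt t$. Let $y$ be given by Lemma 2.6 for $f$, with $u$ to be chosen last, and let $D'=c_1\log u$.

Given $g,h$, apply Lemma 2.7 at $y$, rescaled by $c_1$. We get $z\in[y]_d$ with
\[
\|z-gz\|\le c_1\eta'/t,\qquad\|z-hz\|\le c_1\eta',\qquad\|z-y\|\le c_1c_2\log t .
\]
The number $d$ does not depend on $u$. By Lemma 2.4 we can therefore choose $u=u(k,\eta)$ so that also $\|z-fz\|\le c_1\eta'/t$.

Let $p=\bar z$. Then $\|p-y\|\le\Theta\|z-y\|+r(y)\le D$. If $f^ja=g^ih$ as in the statement, telescoping gives
\begin{align*}
\|z-az\|&\le\|z-hz\|+\|hz-hg^iz\|+\|af^jz-az\|\\
&\le\|z-hz\|+i\Theta\|z-gz\|+j\Theta\|z-fz\|\le4\Theta c_1\eta' .
\end{align*}
Hence $Q_a(p)\le\eta^2$ by Lemma 2.3.\done
\medskip

We return to a single mapping by means of ultraproducts. For $\nu=1,2,\dots$, let $C_\nu$ be a closed convex subset of a Hilbert space $H_\nu$, and let $S_\nu:C_\nu\to C_\nu$. Suppose that
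\begin{equation}\label{2.6}
0\in C_\nu,\qquad S_\nu\text{ is of type }(\ell_\nu,1/\nu,1/\nu),\qquad L_\nu\ge\ell_\nu,\qquad r_{\nu L_\nu}(0)\le1 .
\end{equation}
Fix a free ultrafilter on $\mathbb N$; the words ``almost all $\nu$'' refer to it. The ultraproduct of the $H_\nu$ is a Hilbert space. The classes $[y_\nu]$ of bounded sequences with $y_\nu\in C_\nu$ form a closed convex subset $\mathcal C$ of it. For an integer sequence $m=(m_\nu)$ with $m_\nu\ge\ell_\nu$ and $\sup m_\nu/L_\nu<\infty$, put
\[
\mathbf S^m[y_\nu]=[S_\nu^{m_\nu}y_\nu].
\]
By \eqref{2.6} and Lemma 2.1(i), this is a well-defined mapping of $\mathcal C$ into itself. Passing to the limit in \eqref{2.1} shows that it is a $k$-strict pseudo contraction. These mappings and $I$ form a semigroup $G$ that satisfies Condition 2.2, with $r(0)\le1$.

\hd{Lemma 2.9.} \emph{There are $c_3\ge1$, $\theta_0\in(0,1]$ and a positive integer $B_0$, depending only on $k$, with the following property. Let $r>0$, let $S$ be of type $(\ell,\theta_0,\theta_0r^2)$, and let $L\ge\ell$. If $r_{B_0L}(x)\le r$, then some $z\in C$ satisfies $\|z-x\|\le c_3r$ and $r_L(z)\le r/2$.}

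\pf Take $t,D,D'$ from Lemma 2.8 with $\eta=1/(10\Theta^2)$, and put $c_3=D+D'+2$. Suppose that the assertion fails for $B_0=\nu$ and $\theta_0=1/\nu$, for every $\nu$. After translating and rescaling, we obtain data \eqref{2.6} for which no $z\in C_\nu$ satisfies both $\|z\|\le c_3$ and $r_{L_\nu}(z)\le1/2$.

By Bertrand's postulate there is a prime $P_\nu\in[tL_\nu,2tL_\nu]$. Let $J_\nu$ be the set of integers in $[P_\nu,2P_\nu)$. For $b_0,b_1\in J_\nu$ and $0\le i<t$, let $m_i\in J_\nu$ be congruent to $b_0+ib_1$ modulo $P_\nu$. Thus
\begin{equation}\label{2.7}
m_i+jP_\nu=b_0+ib_1\quad\text{for some }0\le j\le2t .
\end{equation}
Apply Lemma 2.8 in the ultraproduct, with $x=0$ and $f=\mathbf S^{(P_\nu)}$. Let $y=[y_\nu]$ be the resulting point, and let $Z_\nu=\{z\in C_\nu:\|z-y_\nu\|\le D+1\}$.

We claim that the following holds for almost all $\nu$. For all $b_0,b_1\in J_\nu$ there is $p=p(b_0,b_1)\in Z_\nu$ with
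\begin{equation}\label{2.8}
\kappa\|z-S_\nu^{m_i}z\|^2-\langle z-S_\nu^{m_i}z,z-p\rangle\le2\eta^2\qquad(z\in Z_\nu,\ 0\le i<t).
\end{equation}
Otherwise, choose an exceptional pair $b_{0,\nu},b_{1,\nu}$ for almost all $\nu$. Let $p=[p_\nu]$ be given by Lemma 2.8 for $h=\mathbf S^{(b_{0,\nu})}$ and $g=\mathbf S^{(b_{1,\nu})}$. For almost all $\nu$ we have $p_\nu\in Z_\nu$, so \eqref{2.8} fails for some $z_\nu\in Z_\nu$ and some $i$. The index $i$ and the integer $j$ of \eqref{2.7} take finitely many values, so they are constant for almost all $\nu$. In the limit we obtain $a\in G$ with $f^ja=g^ih$ and $Q_a(p)\ge2\eta^2$. This contradicts Lemma 2.8 and proves the claim.

Fix such a $\nu$ with $\|y_\nu\|\le D'+1$ and $\nu\ge\eta^{-2}$, and omit the subscript. Let $b_0,b_1$ be independent and uniform on $J$. Since $P\ge t$ is prime, $m_0,\dots,m_{t-1}$ are uniform on $J$ and pairwise independent. Define
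\[
z=\E\,p(b_0,b_1)\in Z,\qquad v_m=z-S^mz,\qquad\sigma^2=\frac1P\sum_{m\in J}\|v_m\|^2,\qquad\hat v=\frac1t\sum_{i<t}v_{m_i}.
\]
The point $z$ is not random, so pairwise independence gives $\E\|\hat v-\E\hat v\|^2\le\sigma^2/t$. Also $\E(z-p)=0$ and $\E\|z-p\|^2\le(D+1)^2$. Averaging \eqref{2.8} over $i$ and taking expectations, we find
\[
\kappa\sigma^2\le2\eta^2+\E\langle\hat v-\E\hat v,z-p\rangle\le2\eta^2+\frac{(D+1)\sigma}{\sqrt t}\le2\eta^2+\eta\sigma .
\]
Hence $\sigma\le2\eta/\kappa=\Theta\eta$. Lemma 2.1(iii) now gives $r_L(z)\le4\Theta^2\eta+\Theta\eta\le1/2$. Since $\|z\|\le c_3$, this is a contradiction.\done

\hd{Lemma 2.10 (error bound).} \emph{Let $N\ge1$ and $c_0=4Nc_3$. For every $\eta>0$ there are $\theta\in(0,1]$ and a positive integer $B$, depending only on $k,N,\eta$, with the following property. Let $r>0$, let $S_1,\dots,S_N:C\to C$ be commuting mappings of type $(\ell,\theta,\theta r^2)$, and let $L\ge\ell$. If $r_{BL}(x)\le r$, then some $p\in C$ satisfies}
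\[
\|p-x\|\le c_0r,\qquad r_L(p)\le\eta r .
\]

\pf For one mapping, apply Lemma 2.9 successively $n$ times. With $B=B_0^n$ and $\theta=4^{-n}\theta_0$, this gives a point $p$ with
\begin{equation}\label{2.9}
\|p-x\|\le2c_3r,\qquad r_L(p)\le2^{-n}r .
\end{equation}

Suppose that the lemma fails for some $N$ and $\eta$. As before, we obtain commuting families that satisfy \eqref{2.6} and violate the conclusion with $x=0$ and $r=1$. In the ultraproduct they give semigroups $G_1,\dots,G_N$ that commute with one another. Let $n_\nu\to\infty$ so slowly that $n_\nu B_0^{n_\nu}\le\nu$ and $1/\nu\le4^{-n_\nu}\theta_0$ for large $\nu$. Apply \eqref{2.9} to each mapping separately, with $n=n_\nu$ and $L=n_\nu L_\nu$. In the limit we get a common fixed point $p_i$ of $G_i$ with $\|p_i\|\le2c_3$.

Let $F_i$ be the set of common fixed points of $G_1,\dots,G_i$. It is closed and convex, and for $i<N$ it is invariant under $G_{i+1}$. Put $w_1=p_1$. Given $w_i\in F_i$, let $w_{i+1}$ be the point of $F_i$ nearest to $p_{i+1}$. For $g\in G_{i+1}$, the nonexpansive mapping $I-\kappa(I-g)$ preserves $F_i$ and fixes $p_{i+1}$, so it fixes $w_{i+1}$. Thus $w_{i+1}\in F_{i+1}$, and
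\[
\|w_{i+1}\|\le\|p_{i+1}\|+\|p_{i+1}-w_i\|\le\|w_i\|+4c_3 .
\]
So $w_N=[p_\nu]$ is fixed by every $G_i$, and $\|w_N\|<c_0$. Choosing for each $\nu$ an index and an exponent that attain $r_{L_\nu}(p_\nu)$, we see that $r_{L_\nu}(p_\nu)\le\eta$ for almost all $\nu$. Also $\|p_\nu\|\le c_0$ for almost all $\nu$. This is a contradiction.\done

\section{Main results}

\hd{Theorem 3.1.} \emph{Let $0\le k<\alpha<1$ and $N\ge1$. There are $q\in(0,1)$, $c>0$, $\lambda_*>0$ and a positive integer $W$, depending only on $k,\alpha,N$, with the following property. Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $S_1,\dots,S_N:C\to C$ satisfy \eqref{1.2}. Let $\ell\ge1$ and $\mu\ge0$, and assume:}

(C1) \emph{the mappings commute, and $F:=\bigcap_{i=1}^NF(S_i)\ne\emptyset$;}

(C2) \emph{$\lambda_m\le\lambda_*$ and $\mu_m\le\mu$ for all $m\ge\ell$.}

\noindent\emph{Then for every $n\ge1$ and $x_0\in C$, the last point of \eqref{1.3} satisfies}
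\begin{equation}\label{3.1}
\E\max_i\max_{\ell\le m\le2\ell}\|x_n-S_i^mx_n\|\le c\big(q^n\dist(x_0,F)+\sqrt\mu\big).
\end{equation}
\emph{If each $S_i$ has Lipschitz constant at most $\Gamma$, then}
\begin{equation}\label{3.2}
\E\max_i\|x_n-S_ix_n\|\le c(1+\Gamma)\big(q^n\dist(x_0,F)+\sqrt\mu\big).
\end{equation}

\pf Let $c_0$ be as in Lemma 2.10, and set
\[
\gamma=(1-\alpha)(\alpha-k),\qquad\sigma_0=\frac1{20\Theta c_0\sqrt N},\qquad\omega=\frac{\gamma\sigma_0^2}{32},\qquad\delta=\frac{\omega}{c_0+2}.
\]
Take $B$ and $\theta$ from Lemma 2.10 with $\eta=\delta$. Put $q=1-\omega$, $W=4B$ and $\lambda_*=\theta\delta^2$. For $L\ge\ell$ define
\[
\Phi_L(x)=\inf_{p\in C}\max\big\{\|x-p\|,\ r_L(p)/\delta\big\}.
\]
Let $i$ be uniform on $\{1,\dots,N\}$, and let $m$ be an independent uniform integer in $[2BL,4BL)$. Write $A=I-S_i^m$ and $T=I-(1-\alpha)A$. We claim that, for every $x\in C$,
\begin{equation}\label{3.3}
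\E\,\Phi_L(Tx)\le q\max\big\{\Phi_{WL}(x),\sqrt{\mu/\lambda_*}\big\}.
\end{equation}
By rescaling, it suffices to prove $\E\,\Phi_L(Tx)\le q$ when the maximum is less than $1$. In that case $\mu\le\lambda_*=\theta\delta^2$, so Lemma 2.10 applies with any $r\ge\delta$. Moreover, there is $p\in C$ with $\|x-p\|\le1$ and $r_{4BL}(p)\le\delta$. Let $\sigma^2=\E\|Ax\|^2$.

\emph{Case 1: $\sigma\le\sigma_0$.} Apply Lemma 2.1(iii) to each $S_i$ with $P=2BL$. Since $\sqrt\mu\le\sigma_0$,
\[
r_{BL}(x)\le4\Theta\sqrt N\sigma_0+\Theta\sigma_0\le\frac1{4c_0}.
\]
Lemma 2.10 at $x$ gives $p'$ with $\|x-p'\|\le1/4$ and $r_L(p')\le\delta/4$. Thus $\Phi_L(Tx)\le1/4+\|Ax\|$, and $\E\,\Phi_L(Tx)\le1/4+\sigma_0\le q$.

\emph{Case 2: $\sigma>\sigma_0$.} Since $\|Ap\|\le\delta\le\sigma_0/2$, we have $\E\|Ax-Ap\|^2\ge\sigma_0^2/4$. By Lemma 2.1(ii),
\[
\E\|Tx-Tp\|^2\le1+2\lambda_*-8\omega\le1-4\omega ,
\]
so $\E\|Tx-Tp\|\le1-2\omega$. Lemma 2.10 at $p$, with $r=\delta$, gives $p'$ with $\|p-p'\|\le c_0\delta$ and $r_L(p')\le\delta^2$. As $\|Tp-p\|\le\delta$, we obtain
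\[
\Phi_L(Tx)\le\|Tx-p'\|+\delta\le\|Tx-Tp\|+(c_0+2)\delta .
\]
The expectation is at most $1-\omega=q$. This proves \eqref{3.3}.

Put $L_j=2\ell W^{n-j}$. The exponent $m_j$ in \eqref{1.3} is uniform in $[2BL_{j+1},4BL_{j+1})$. Conditioning on $x_j$ and using \eqref{3.3}, we get
\[
\E\,\Phi_{L_{j+1}}(x_{j+1})\le q\,\E\,\Phi_{L_j}(x_j)+\sqrt{\mu/\lambda_*}.
\]
Since $r_L$ vanishes on $F$, we have $\Phi_{L_0}(x_0)\le\dist(x_0,F)$. Therefore
\[
\E\,\Phi_{2\ell}(x_n)\le q^n\dist(x_0,F)+\omega^{-1}\sqrt{\mu/\lambda_*}.
\]
By Lemma 2.1(i), $r_{2\ell}(x)\le(1+\Theta)\Phi_{2\ell}(x)+\Theta\sqrt\mu$, and \eqref{3.1} follows. Finally,
\[
\|x-S_ix\|\le\|x-S_i^{\ell+1}x\|+\Gamma\|S_i^\ell x-x\|,
\]
which gives \eqref{3.2}.\done
\medskip

Suppose that $\dist(x_0,F)\le R$ and $0<\varepsilon<R/2$. Since $\lambda_m,\mu_m\to0$, we can choose $\ell$ so that (C2) holds with $c(1+\Gamma)\sqrt\mu\le\varepsilon/2$. Then $O(\log(R/\varepsilon))$ powers give an expected residual of at most $\varepsilon$, with a constant depending only on $k,\alpha,N,\Gamma$. The largest exponent is at most $\ell$ times a polynomial in $R/\varepsilon$. For class (ii), the choice $\ell=n$ satisfies (C2) with $\mu=0$ for all large $n$, so the sequence $\{\lambda_m\}$ need not be known.

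We next show that the logarithmic order is optimal. An \emph{$n$-query algorithm} chooses successively $n$ pairs $(y_j,m_j)\in H\times\mathbb N$, receives $S^{m_j}y_j$ after each choice, and then outputs a point $y_{n+1}$. Each choice is a measurable function of the earlier answers and of a random seed. The proof hides orthogonal directions, as in the lower bounds of Nemirovski and Yudin \cite{NY}.

\hd{Theorem 3.2.} \emph{Let $0<k<1$ and let $H$ be infinite-dimensional. For every $n$-query algorithm there is $S:H\to H$ such that every power of $S$ is a $k$-strict pseudo contraction with Lipschitz constant at most $\frac{1+k}{1-k}$, the mapping $S$ has a fixed point of norm at most $1$, and}
\[
\E\|y_{n+1}-Sy_{n+1}\|\ge(k/3)^{n+1}.
\]

\pf Let $s_j=(k/3)^{j-1}$. For orthonormal vectors $e_1,\dots,e_J$ put
\[
\varphi_J(t)=k\sum_{j=1}^J\min\{(s_j-t)_+,\ s_j-s_{j+1}\}\,e_j\qquad(t\ge0).
\]
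This curve has Lipschitz constant at most $k$. So for each $x\in H$ the equation $v=x-\varphi_J(\|v\|)$ has a unique solution $v=v_J(x)$. Define
\[
R_Jx=x-2v=\varphi_J(\|v\|)-v .
\]
Then $v_J(R_Jx)=-v$, and hence $R_J^2=I$. For two points $x,x'$ with solutions $v,v'$,
\[
\langle v-v',x-x'\rangle\ge(1-k)\|v-v'\|^2,\qquad\|R_Jx-R_Jx'\|\le(1+k)\|v-v'\| .
\]
Thus $R_J$ is a $k$-strict pseudo contraction with the stated Lipschitz bound. It fixes $\varphi_J(0)$, which has norm at most $k$.

We claim that, for $j\le J$,
\begin{equation}\label{3.4}
|\langle x,e_j\rangle|\le s_{j+1}\quad\Longrightarrow\quad\|v_J(x)\|>s_{j+1}\ \text{ and }\ R_Jx=R_jx .
\end{equation}
Indeed, if $\|v_J(x)\|\le s_{j+1}$, then
\[
|\langle v_J(x),e_j\rangle|\ge k(s_j-s_{j+1})-s_{j+1}=(2-k)s_{j+1}>s_{j+1},
\]
which is impossible. The second conclusion holds because $\varphi_J=\varphi_j$ on $[s_{j+1},\infty)$.

Run the algorithm, answering its $j$-th query with $R_j^{m_j}y_j$. In this run $y_j$ depends only on the seed and on $e_1,\dots,e_{j-1}$. An orthonormal sequence tends weakly to zero. So we can choose $e_j$ successively, for $j\le n+1$, so far out in a fixed orthonormal sequence that $|\langle y_j,e_j\rangle|>s_{j+1}$ has probability at most $2^{-j-1}$.

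With probability at least $1/2$, none of these events occurs. In that case, by \eqref{3.4}, the run coincides with the run on $S=R_{n+1}$, and $\|y_{n+1}-Sy_{n+1}\|>2s_{n+2}$. The theorem follows.\done
\medskip

The error bound also has a limiting form, which gives geometric convergence in norm. In contrast with Theorem 3.1, the exponents here depend on the mappings.

\hd{Corollary 3.3.} \emph{Let $S_1,\dots,S_N:C\to C$ be continuous mappings satisfying \eqref{1.2} and} (C1)\emph{. Then}
\begin{equation}\label{3.5}
\dist(x,F)\le c_0\limsup_{m\to\infty}\max_i\|x-S_i^mx\|\qquad(x\in C),
\end{equation}
\emph{where $c_0$ depends only on $k$ and $N$. For every $x_0\in C$ and $\alpha\in(k,1)$ there are indices $i_j$ and exponents $m_j$ for which $x_{j+1}=\alpha x_j+(1-\alpha)S_{i_j}^{m_j}x_j$ converges in norm to a point of $F$, geometrically, with a ratio depending only on $k,\alpha,N$.}

\pf Let $r$ exceed the upper limit in \eqref{3.5}. Apply Lemma 2.10 with $\eta=1/\nu$, a sufficiently large $\ell=\ell_\nu\ge\nu$, and $L=2\ell_\nu$. We get $p_\nu$ with $\|p_\nu-x\|\le c_0r$ and $\|p_\nu-S_i^mp_\nu\|\le r/\nu$ for $\ell_\nu\le m\le2\ell_\nu$. Along a subsequence, $p_\nu$ converges weakly to some $p\in C$ with $\|p-x\|\le c_0r$.

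Fix $i$, fix $m$ with $\lambda_m\le1$, and let $A=I-S_i^m$. Comparing $p_\nu$ and $S_i^mp_\nu$ with $S_i^{m+\ell_\nu}p_\nu$, as in Lemma 2.1(iii), gives $\limsup_\nu\|Ap_\nu\|\le\Theta\sqrt{\mu_m}$. Since $\langle Ap,p-p_\nu\rangle\to0$, inequality \eqref{2.1} yields
\[
\kappa\limsup_\nu\|Ap-Ap_\nu\|^2\le2c_0r\Theta\sqrt{\mu_m}+2c_0^2r^2\lambda_m+\mu_m .
\]
Hence $S_i^mp\to p$ as $m\to\infty$, and $S_ip=p$ by continuity. This proves \eqref{3.5}.

Let $d_j=\dist(x_j,F)$. If $d_j=0$, the sequence is constant from then on. Otherwise, by \eqref{3.5}, we can choose $i$ and $m$ with $\|x_j-S_i^mx_j\|\ge d_j/(2c_0)$ and $\lambda_md_j^2+\mu_m\le\gamma d_j^2/(8c_0^2)$. The computation of Lemma 2.1(ii) gives
\[
d_{j+1}^2\le d_j^2-\frac\gamma2\|x_j-S_i^mx_j\|^2\le\Big(1-\frac{\gamma}{8c_0^2}\Big)d_j^2 .
\]
It also gives $\|x_{j+1}-x_j\|^2\le2d_j^2/\gamma$. Since $F$ is closed, the assertion follows.\done
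\medskip

Finally, we return to the problem of \cite{GUKM}. There a split equilibrium problem enters through the operator $T_r^{f}(I-\tau\mathcal A^*(I-T_s^{g})\mathcal A)$. Here $T_r^f$ and $T_s^g$ are the firmly nonexpansive resolvents of two bifunctions \cite{CH}, $\mathcal A$ is bounded and linear, and $0<\tau\|\mathcal A\|^2<1$. A finite composition $U$ of such operators is averaged. If the problems have a common solution, then $F(U)$ is their solution set; see \cite[Chapter 4]{BC} for the calculus of averaged mappings.

\hd{Corollary 3.4.} \emph{Let $C$ be bounded, let $U:C\to C$ be averaged, and let $S_1,\dots,S_N:C\to C$ be commuting Lipschitzian mappings satisfying \eqref{1.2}. Suppose that $\mathbb F=F(U)\cap\bigcap_iF(S_i)\ne\emptyset$. Let $\alpha,q,W,\lambda_*$ be as in Theorem 3.1, and put $\varepsilon_n=q^{2^{n+1}}$. Choose $\ell_n$ so that $\lambda_m\le\lambda_*$ and $\lambda_m(\diam C)^2+\mu_m\le\varepsilon_n$ for $m\ge\ell_n$. Define}
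\[
\begin{array}{l}
x_1\in C_1=C,\\
y_n=\text{\emph{the last point of \eqref{1.3} with $2^n$ steps, $\ell=\ell_n$ and initial point $Ux_n$}},\\
C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+2^n\varepsilon_n\},\\
x_{n+1}=P_{C_{n+1}}x_1,
\end{array}
\]
\emph{where $P$ denotes the metric projection and the runs of \eqref{1.3} use independent random choices. Then, almost surely, $x_n$ and $y_n$ converge strongly to the point of $\mathbb F$ nearest to $x_1$. Fewer than $2^{n+1}$ powers are used to reach $y_n$, and $\E\max_i\|y_n-S_iy_n\|=O(q^{2^n})$.}

\pf The rate is \eqref{3.2}, applied conditionally on $x_n$. It is summable, so $y_n-S_iy_n\to0$ almost surely for each $i$.

Let $p\in\mathbb F$. Each step of \eqref{1.3} raises the squared distance to $p$ by at most $\varepsilon_n$. Since $U$ is averaged, there is $\beta>0$ such that
\begin{equation}\label{3.6}
\|y_n-p\|^2\le\|x_n-p\|^2-\beta\|x_n-Ux_n\|^2+2^n\varepsilon_n .
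\end{equation}
Hence the closed convex sets $C_n$ all contain $\mathbb F$. They decrease, so $x_n$ converges strongly to the projection $x^*$ of $x_1$ onto $\bigcap_nC_n$. As $x^*\in C_{n+1}$ and $2^n\varepsilon_n\to0$, also $y_n\to x^*$. Now \eqref{3.6} gives $Ux^*=x^*$, and continuity gives $S_ix^*=x^*$ almost surely. Thus $x^*\in\mathbb F\subset\bigcap_nC_n$, so $x^*$ is the point of $\mathbb F$ nearest to $x_1$.\done

\hd{Remark 3.5.} Theorem 3.1 fails without commutativity. Let $S_1,S_2$ be the projections onto two lines through the origin of $\mathbb R^2$ at angle $1/(2n)$, and let $x_0$ be a unit vector on one of them. For any exponents, the iterates stay in the acute sector and in the unit disc, and each step has length at most $1/(2n)$. So $\|x_n\|\ge1/2$, and $\max_i\|x_n-S_ix_n\|\ge\frac12\sin\frac1{4n}$. A projection is also the resolvent of the zero bifunction. This is why Corollary 3.4 claims no geometric rate for the residual of $U$.

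\end{document}
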